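# On the number of steps of Newton-type methods with arbitrary quadrature information

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear systems; Newton's method; Quadrature; Linear information; Lower complexity bounds

**Abstract.** The quadrature variants of Newton's method replace the Jacobian matrix by a mean of Jacobian matrices. This information is not local, so the classical lower bounds on the number of steps do not apply to it. We prove lower bounds for all randomized methods that receive, at each step, the exact values of $m$ arbitrary linear functionals of the system. The systems are strongly monotone with modulus one, and their solution, which lies in the unit ball of $\mathbb R^n$, is sought with error $1/100$.

If the derivative of order $p$ is bounded by $L$, the number of steps is at least a constant times $\min\{L^{2/(3p-1)},(n/\log (mn))^{1/3}\}$. For gradient systems, the exponent of $L$ is $2/(3p+1)$. Both exponents are those of known tensor methods.

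For polynomial gradient systems of fixed odd degree $q\ge3$, with condition number at most $n^{2q}$ on the unit ball, a method that takes one mean of the function and one of the Jacobian per step needs at least a constant times $n^{1/3-1/(q+1)}$ steps. A variant based on Gaussian means needs $O(n^{1/3}\log^3 n)$ steps, so $1/3$ is the best exponent valid for all degrees.

## 1. Introduction

Quadrature has often been used to extract more from each step of Newton's method. Weerakoon and Fernando [1] reached order three for one equation with the trapezoidal rule, and Frontini and Sormani [2] did the same for systems with general rules. Cordero and Torregrosa [3] studied the family

$$
x^{(k+1)}=x^{(k)}-\Big[\sum_h A_hJ_F\big(x^{(k)}-\tau_hJ_F(x^{(k)})^{-1}F(x^{(k)})\big)\Big]^{-1}F(x^{(k)}). \tag{1}
$$

They proved that suitable rules give order $2d+1$ when the derivatives of orders $2,\dots,d$ vanish at the solution. Earlier, Kacewicz [4] had shown that an integral of $F$ also raises the local order. Near the solution, therefore, integrals do some of the work of higher derivatives. We ask how much they can do when the initial guess is not close to the solution.

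For monotone systems this question is well understood if the method only looks at $F$ near chosen points. The theory starts with Nemirovsky and Yudin [5]. Under a bound $L$ on the derivative of order $p$, deterministic methods in high dimension need about $L^{2/(3p+1)}$ steps for gradient systems [6] and $L^{2/(3p-1)}$ steps for general monotone systems [7]. Tensor methods attain these exponents up to logarithmic factors [7,8]. There are also lower bounds for randomized and parallel methods [9–11], and for methods that see all the derivatives of a contraction at a point [12]. In the other direction, Nesterov [13] attained the gradient exponent for $p=3$ with Jacobian matrices alone; see [14] for monotone equations.

These lower bounds do not cover a quadrature rule with an unrestricted number of nodes. Their proofs hide a chain of directions that a few points cannot detect, while one exact Gaussian mean of the Jacobian can reveal the subspace spanned by such a chain. Arbitrary linear functionals are a classical model of information [15], and Sikorski [16] proved that they do not improve on bisection for one equation. We do not know of earlier bounds of the above orders for systems in this model.

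In this paper we show that the same exponents hold for arbitrary linear information, provided that $n$ is at least a constant times $T^3\log(mn)$, where $T$ is the number of steps (Theorem 2). The number $m$ of functionals per step may thus be exponential in a power of $n$. We also obtain a lower bound for polynomial gradient systems of odd degree $q\geq3$. It shows that, in high dimension, no randomization or quadrature of Jacobians extends Nesterov's result beyond third order. As $q$ grows, its dependence on $n$ approaches $n^{1/3}$, which a variant with Gaussian quadrature attains up to logarithms (Theorem 3).

We seek the zero $\alpha$ of a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, such that

$$
\langle J_F(x)e,e\rangle\ge\|e\|^2\quad\text{for all }x,e\in\mathbb R^n,\qquad \|\alpha\|\le1. \tag{2}
$$

The first condition implies that $\alpha$ exists and is unique. Norms are Euclidean norms or the induced operator norms. For $L\ge2$ and integers $p,q\ge1$, we consider three classes of maps satisfying (2):

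- $\mathcal M(n,p,L)$ consists of those with $\|F^{(p)}(x)\|\le L$ for all $x$;
- $\mathcal G(n,p,L)$ consists of the gradient maps in $\mathcal M(n,p,L)$;
- $\mathcal P(n,q,L)$ consists of the polynomial gradient maps of degree at most $q$ with $\|J_F(x)\|\le L$ for $\|x\|\le1$.

The letters $c$ and $C$ denote positive constants that depend only on $p$ or $q$, and $\asymp$ denotes equality up to such constants.

Our hard systems are chains of the kind used in [5–7,9–11], with a small Gaussian random map added. The covariance of this map is a multiple of the second moment of one random link. Consequently, every linear functional sees much more of the added map than of a link that has not yet been found. Gaussian measures were used against adaptive linear information by Heinrich [17], and the entropy computation below is familiar from adaptive sensing [18]. The new point is the choice of covariance, which hides the chain and still keeps the system in its class.

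We use two standard estimates.

**Theorem 1** (See [19, Theorems 4.6.1 and 8.1.3]).

(a) *Let $A$ be an $n\times N$ matrix, $N\le n$, with independent entries uniformly distributed on $\{\pm n^{-1/2}\}$. With probability at least $9/10$, $\|A^TA-I\|\le C\sqrt{N/n}$, where $C$ is absolute.*

(b) *Let $X_\theta$ be a centered Gaussian process with continuous paths, indexed by a product of $r$ balls of $\mathbb R^n$ with radii at most $3$. Suppose that $\mathbb EX_\theta^2\le s^2$ and $\mathbb E(X_\theta-X_{\theta'})^2\le M^2\|\theta-\theta'\|^2$, where $s\le M$. Then $\mathbb E\sup_\theta|X_\theta|\le C_r\sqrt{nsM}$.*

Part (b) is Dudley's inequality, with covering numbers at most $(C_rM/\varepsilon)^{rn}$ for $0<\varepsilon\le2s$.

Section 2 contains the lower bounds and Section 3 the Gaussian variant. They are compared in Section 4.

## 2. Description of the methods and analysis of the lower bounds

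A *method of width $m$ with $T\ge1$ steps* first draws a random seed. At step $t$ it chooses a linear map

$$\Lambda_t:C^\infty(\mathbb R^n,\mathbb R^n)\to\mathbb R^m$$

as a function of the seed and of the previous answers, and it receives $\Lambda_tF$ exactly. After $T$ steps it returns a point $\hat x$. We assume only that $\hat x$, and $\Lambda_tG$ for each fixed $G$, are measurable functions of the seed and the answers.

For example, one iteration of (1) consists of two steps of width $n^2+n$, whatever the number of nodes. Derivatives of any order, divided differences and integrals with signed weights are all allowed.

For a class $\mathcal F$, let $T(\mathcal F,m)$ be the least $T$ for which some method of width $m$ satisfies

$$\mathbb P\big(\|\hat x-\alpha\|\le 1/100\big)\ge1/2\quad\text{for every }F\in\mathcal F.$$

Fix $T$ and $m$, and put

$$K=2T,\qquad \beta=\frac1{4\sqrt{K+1}},\qquad \sigma=20T\sqrt m,\qquad \mathcal A=\{\pm n^{-1/2}\}^n .$$

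Let $a_0\in\mathcal A$ be fixed, and let $a_1,\dots,a_K$ be independent and uniform on $\mathcal A$. We write $A$ for the matrix with columns $a_0,\dots,a_K$, and

$$y=T^{-1/2}\sum_{i=T+1}^{K}a_i .$$

Finally, let $\zeta_{uv}$, $u,v\in\mathcal A$, be independent standard normal variables, independent of $A$.

The first lemma says that no method reaches the second half of the chain.

**Lemma 1.** *Let $F_0$ and $h_{uv}$, $u,v\in\mathcal A$, be fixed smooth maps, and let*

$$
F=F_0+H+Z,\qquad H=\sum_{i=1}^Kh_{a_{i-1}a_i},\qquad Z=\sigma2^{-n}\sum_{u,v\in\mathcal A}\zeta_{uv}h_{uv}. \tag{3}
$$

*For every method of width $m$ with $T$ steps applied to $F$,*

$$
\mathbb P\Big(\|\hat x\|\le2,\ \langle y,\hat x\rangle\ge\frac1{200}\Big)\le\frac1{10}+\frac{160000}{n}. \tag{4}
$$

**Proof.** We may fix the seed. Let $V$ be the finite-dimensional span of the maps $h_{uv}$. Since $F_0$ is known, we may suppose that the method applies functionals on $V$ to $H+Z$. The formula

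$$
\|\lambda\|_*^2=\mathbb E\,\lambda(Z)^2=\sigma^2\,4^{-n}\sum_{u,v}\lambda(h_{uv})^2 \tag{5}
$$

defines a Euclidean norm on the dual of $V$. For the corresponding norm on $V$, the vector $Z$ is standard Gaussian.

We apply the Gram–Schmidt process to the functionals as they are chosen, and discard the dependent ones. This loses no information. Thus $\Lambda_t$ consists of at most $m$ functionals of norm one, orthogonal to each other and to all earlier ones.

Given $A$ and the earlier answers, the component of $Z$ in the common kernel of the earlier functionals is standard Gaussian in that kernel. This follows by induction on $t$, because orthogonal components of a standard Gaussian vector are independent. Hence the answer at step $t$ has conditional law $N(\Lambda_tH,I)$.

Now put

$$H_t=\sum_{i\le t}h_{a_{i-1}a_i},\qquad R_t=H-H_t .$$

Consider an auxiliary experiment in which $A$ has the same law and the method follows the same rules, but the answer at step $t$ is

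$$\Lambda_t(H_t+\mathbb ER_t)+g_t,$$

where $g_t$ is a new standard Gaussian vector. In this experiment $\Lambda_t$ is a function of $a_1,\dots,a_{t-1}$ and $g_1,\dots,g_{t-1}$. It is therefore independent of $R_t$, which is a function of $a_t,\dots,a_K$.

Let $\|\lambda\|_*=1$. By (5), each summand of $\lambda(R_t)$ has second moment $\sigma^{-2}$. Summands that are not consecutive are independent, so

$$\operatorname{Var}\lambda(R_t)\le3K\sigma^{-2}.$$

Let $P$ and $P'$ be the joint laws of $A$ and the answers in the true and auxiliary experiments, respectively. By the chain rule for relative entropy,

$$
\operatorname{KL}(P'\,\|\,P)=\frac12\sum_{t=1}^T\mathbb E_{P'}\|\Lambda_t(R_t-\mathbb ER_t)\|^2\le\frac{3mTK}{2\sigma^2}=\frac3{400}.
$$

By Pinsker's inequality, the probabilities of any event under $P$ and $P'$ differ by at most $\sqrt{3/800}<1/10$.

Under $P'$, the output is independent of $a_{T+1},\dots,a_K$. Its conditional second moment in the direction $y$ is therefore $\mathbb E(\langle y,\hat x\rangle^2\mid\hat x)=\|\hat x\|^2/n$. By Chebyshev's inequality, the event in (4) has $P'$-probability at most $160000/n$. $\square$

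The next lemma locates the solution of a gradient chain. It holds for arbitrary vectors $a_0,\dots,a_K$.

**Lemma 2.** *Let $\psi:\mathbb R\to[0,\infty)$ be convex, with $\psi(0)=0$, and put*

$$
U(x)=\psi(\beta-\langle a_0,x\rangle)+\sum_{i=1}^K\psi(\langle a_{i-1}-a_i,x\rangle),\qquad \mu=(K+1)\,\psi\Big(\frac{\beta}{2K+2}\Big). \tag{6}
$$

*Suppose that $\mu>0$ and $\|A^TA-I\|\le1/2$. Let $f$ be convex on $\mathbb R^n$, with*

$$\Big|f(x)-U(x)-\frac\mu2\|x\|^2\Big|\le\frac\mu8\quad\text{for }\|x\|\le1 .$$

*Then every minimizer $\alpha$ of $f$ satisfies $\|\alpha\|<1$ and $\langle y,\alpha\rangle\ge1/50$.*

**Proof.** The point $x^\circ=\beta A(A^TA)^{-1}(1,\dots,1)^T$ satisfies $\langle a_i,x^\circ\rangle=\beta$ for all $i$, and $\|x^\circ\|^2\le1/8$. Hence $U(x^\circ)=0$ and $f(x^\circ)\le3\mu/16$. On the unit sphere, $f\ge3\mu/8$. By convexity $\|\alpha\|<1$, and then $U(\alpha)\le f(\alpha)+\mu/8<\mu$.

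Suppose that $\langle a_i,\alpha\rangle\le\beta/2$ for some $i$. Then the first $i+1$ arguments of $\psi$ in $U(\alpha)$ have sum at least $\beta/2$. Since $\psi(s)/s$ is nondecreasing for $s>0$, Jensen's inequality gives

$$U(\alpha)\ge(i+1)\,\psi\Big(\frac\beta{2i+2}\Big)\ge\mu,$$

a contradiction. Therefore $\langle y,\alpha\rangle\ge\sqrt T\beta/2\ge1/(8\sqrt3)>1/50$. $\square$

For the smooth classes we need some auxiliary functions. Fix a nondecreasing $C^\infty$ function $\vartheta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put

$$
\gamma=\frac\beta{100K}\asymp T^{-3/2},\qquad \varphi(s)=\int_0^s\vartheta(t/\gamma)\,dt,\qquad \psi_0(s)=\int_0^s\varphi(t)\,dt .
$$

Both $\varphi$ and $\psi_0$ vanish for $s\le\gamma$. Moreover,

$$
s-2\gamma\le\varphi(s)\le\max\{s,0\},\qquad 0\le\varphi'\le1,\qquad |\varphi^{(j)}|\le C\gamma^{1-j}\quad(1\le j\le p+2). \tag{7}
$$

We also put

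$$\chi(x)=1-\vartheta(\|x\|^2/4),\qquad W(x)=\vartheta(\|x\|^2)\,x .$$

The function $\chi$ equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$. The map $W$ is the gradient of a convex function $w$ that vanishes on the unit ball, and $J_W=I$ for $\|x\|\ge2$. The derivatives of $\chi$ and $W$ of each positive order are bounded independently of $n$.

We now show that the added random map is small.

**Lemma 3.** *For a family of functions or maps $k_{uv}$, let $z=\sigma2^{-n}\sum_{u,v}\zeta_{uv}k_{uv}$.*

(a) *Let $D=q+1$ and $k_{uv}(x)=\langle u-v,x\rangle^D$. With probability at least $9/10$, the symmetric $D$-linear form associated with $z$ has norm at most $CT\sqrt m\,n^{-q/2}$.*

(b) *Let $k_{uv}(x)=\chi(x)\psi_0(\langle u-v,x\rangle)$, or let $k_{uv}(x)=-\chi(x)\varphi(\langle u,x\rangle)v$. For each $c_0>0$ there is $c_1=c_1(p,c_0)>0$ with the following property. If $T\le c_1(n/\log(mn))^{1/3}$, then with probability at least $9/10$,*

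$$\sup_x\|z^{(j)}(x)\|\le c_0T^{-2},\qquad j=0,\dots,p+1 .$$

**Proof.** (a) For $\|e_1\|,\dots,\|e_D\|\le1$, consider

$$X(e_1,\dots,e_D)=2^{-n}\sum_{u,v}\zeta_{uv}\prod_{l=1}^D\langle u-v,e_l\rangle .$$

Its variance is the mean of $\prod_l\langle u-v,e_l\rangle^2$ over $\mathcal A^2$. By the inequalities of Hölder and Khintchine, this is at most $Cn^{-D}$. By multilinearity, Theorem 1(b) applies with $s=M=Cn^{-D/2}$ and gives $\mathbb E\sup|X|\le Cn^{-q/2}$. We multiply by $\sigma$ and use Markov's inequality.

(b) By (7), the derivatives of $k_{uv}$ of order at most $p+2$ are bounded by $M=C\gamma^{-p-1}$. They vanish at $x$ unless $\|x\|\le3$ and the argument of $\psi_0$, or of $\varphi$, is at least $\gamma$. For fixed $x$, Hoeffding's inequality shows that this happens for at most a fraction $\exp(-n\gamma^2/36)$ of the pairs $(u,v)$.

Apply Theorem 1(b) to $\sigma^{-1}z^{(j)}(x)[e_1,\dots,e_j]$, with $\|x\|\le3$ and $\|e_l\|\le1$. In the vector case, take also the inner product with one more vector of the unit ball. The standard deviation is at most $M\exp(-n\gamma^2/72)$, and the Lipschitz constant in mean square is at most $CM$. Hence

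$$\mathbb E\sup_x\|z^{(j)}(x)\|\le C\sigma\sqrt n\,M\exp(-n\gamma^2/144).$$

Since we may assume $T\le n$, we have $C\sigma\sqrt n\,MT^2\le(mn)^C$. Also $n\gamma^2\ge\log(mn)/(Cc_1^3)$. For small $c_1$, Markov's inequality gives the assertion. $\square$

We can now prove the main result.

**Theorem 2.** *Let $n\ge2$, $m\ge1$ and $L\ge2$.*

(a) *For every odd $q\ge3$,*

$$T(\mathcal P(n,q,L),m)\ge c\min\Big\{L^{2/(3q+1)},\ \Big(\frac{n^q}{m}\Big)^{1/(3q+3)}\Big\}.$$

(b) *For every $p\ge1$,*

$$T(\mathcal G(n,p,L),m)\ge c\min\Big\{L^{2/(3p+1)},\ \Big(\frac n{\log(mn)}\Big)^{1/3}\Big\}.$$

(c) *For every $p\ge1$,*

$$T(\mathcal M(n,p,L),m)\ge c\min\Big\{L^{2/(3p-1)},\ \Big(\frac n{\log(mn)}\Big)^{1/3}\Big\}.$$

**Proof.** Consider a method whose number of steps $T\ge1$ is at most the stated bound, with $c$ sufficiently small. In each case, $n/T^3$ is then as large as we wish. In particular, we may assume that the right-hand side of (4) is at most $1/5$.

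Multiplying the rows of $A$ by independent random signs preserves $A^TA$ and makes all entries independent and symmetric. By Theorem 1(a), with probability at least $9/10$,

$$
\|A^TA-I\|\le10^{-4}/K. \tag{8}
$$

In each case we construct a map (3). We call an outcome *good* if (8) and the relevant conclusion of Lemma 3 hold, so that good outcomes have probability at least $4/5$. We will show that, for good outcomes, a fixed multiple of $F$ belongs to the required class and

$$
\langle y,\alpha\rangle\ge1/50. \tag{9}
$$

This suffices. Indeed, the multiple of $F$ also has the form (3), and (8) gives $\|y\|\le3/2$. For a good outcome, $\|\hat x-\alpha\|\le1/100$ thus implies $\|\hat x\|\le2$ and $\langle y,\hat x\rangle\ge1/200$. By Lemma 1, the probability of success conditional on a good outcome is at most $1/4$. Hence, for some fixed map of the class, the method succeeds with probability at most $1/4$.

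(a) Let $D=q+1$, which is even, and take $\psi(s)=s^D$ in (6). Then

$$\mu\asymp T^{1-3D/2}=T^{-(3q+1)/2}.$$

Put $\delta=\mu/(8D)$, take $z$ from Lemma 3(a), and define

$$f(x)=\frac\mu2\|x\|^2+U(x)+z(x)+(D-1)\delta\|x\|^D .$$

The map $F=\nabla f$ has the form (3), with $h_{uv}=\nabla k_{uv}$.

The assumption $T\le c(n^q/m)^{1/(3D)}$ gives $CT\sqrt m\,n^{-q/2}\le\delta$. For a good outcome, therefore,

$$|z(x)|\le\delta\|x\|^D,\qquad\|\nabla^2z(x)\|\le D(D-1)\delta\|x\|^{D-2}.$$

The Hessian of $\|x\|^D$ is at least $D\|x\|^{D-2}I$. So the sum of the last two terms of $f$ is convex, and its modulus is at most $\mu/8$ on the unit ball. Thus $\nabla^2f\succeq\mu I$ everywhere, and Lemma 2 gives $\|\alpha\|<1$ and (9).

By (8), $\|\nabla^2f\|\le C$ on the unit ball. Since $C/\mu\le CT^{(3q+1)/2}\le L$, the map $F/\mu$ belongs to $\mathcal P(n,q,L)$.

(b) Take $\psi=\psi_0$ in (6). By (7), $\mu\asymp T^{-2}$. Let $z$ be the scalar function of Lemma 3(b), with $c_0$ so small that $c_0T^{-2}\le\mu/8$. Define

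$$f(x)=\frac\mu2\|x\|^2+\chi(x)U(x)+z(x)+C_1w(x),$$

where $C_1$ is chosen below. Again $F=\nabla f$ has the form (3).

Consider a good outcome. By (7) and (8), $U$ and its first two derivatives are bounded by an absolute constant for $\|x\|\le3$. We can therefore fix $C_1$ such that $\|\nabla^2(\chi U)\|\le C_1$. For $\|x\|\le2$ we have $\chi U=U$, which is convex, and for $\|x\|\ge2$ we have $\nabla^2w=I$. Hence $\nabla^2f\succeq(\mu/2)I$ everywhere. Lemma 2 gives $\|\alpha\|<1$ and (9).

For $2\le j\le p+1$ and unit vectors $e_1,\dots,e_j$, the Cauchy–Schwarz inequality and (8) give

$$\sum_i\prod_{l=1}^j|\langle a_{i-1}-a_i,e_l\rangle|\le C .$$

Thus $\|U^{(j)}\|\le C\gamma^{2-j}$, and the Leibniz rule yields $\|F^{(p)}\|\le C\gamma^{1-p}$. The derivative of order $p$ of $2F/\mu$ is then bounded by $CT^{(3p+1)/2}\le L$.

(c) Now put $\mu=1/K$. Let $z$ be the vector map of Lemma 3(b), with $c_0T^{-2}\le10^{-4}\mu$. Define

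$$
G(x)=\sum_{i=1}^K\varphi(\langle a_{i-1},x\rangle)a_i,\qquad F(x)=(1+\mu)x-\beta a_0-\chi(x)G(x)+z(x)+C_1W(x).
$$

This map has the form (3), with $h_{uv}=k_{uv}$.

For a good outcome, $G(0)=0$ and $\|J_G\|\le\|A\|^2\le1+10^{-4}\mu$. We fix an absolute constant $C_1$ that bounds the Jacobian of $\chi G$. Treating $\|x\|\le2$ and $\|x\|\ge2$ separately, we obtain

$$
\langle J_F(x)e,e\rangle\ge\frac\mu2\|e\|^2\quad\text{for all }x,e. \tag{10}
$$

As in (b), $\|G^{(j)}\|\le C\gamma^{1-j}$ for $1\le j\le p$. So the derivative of order $p$ of $2F/\mu$ is bounded by $CK\gamma^{1-p}\le CT^{(3p-1)/2}\le L$.

It remains to locate $\alpha$. Define $\xi\in\mathbb R^{K+1}$ by

$$\xi_0=\frac\beta{1+\mu},\qquad\xi_i=\frac{\varphi(\xi_{i-1})}{1+\mu}.$$

By (7) and the inequality $(1+1/K)^{K+1}\le4$,

$$\beta\ge\xi_i\ge\beta(1+\mu)^{-i-1}-2\gamma i\ge\beta/5 .$$

In particular, $\|\xi\|\le1/4$, and $x^\circ=A\xi$ has norm at most $1/2$. We have

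$$F(x^\circ)=\sum_{i=1}^K\big[\varphi(\xi_{i-1})-\varphi((A^TA\xi)_{i-1})\big]a_i+z(x^\circ).$$

By (8), $\|F(x^\circ)\|\le2\cdot10^{-4}\mu$. Then (10) gives $\|\alpha-x^\circ\|\le4\cdot10^{-4}$. Consequently $\|\alpha\|<1$, and

$$\langle y,\alpha\rangle\ge\frac{\sqrt T\beta}5-10^{-3}\ge\frac1{20\sqrt3}-10^{-3}>\frac1{50}. \qquad\square$$

## 3. Description and convergence analysis of a Gaussian variant

We now show that the exponent of $n$ in Theorem 2(a) is asymptotically the right one. The construction combines known ideas: Gaussian smoothing [20], acceleration by minimization over balls [21], and Nesterov's segment search [13]. The exponent $1/3$ is also familiar from $\ell_p$ regression [22], where the terms of the objective are given explicitly.

Let $F=\nabla f\in\mathcal P(n,q,L)$. In one step the method chooses a Gaussian distribution and receives the means of $F$, $J_F$ and

$$f(x)-f(0)=\int_0^1\langle F(tx),x\rangle\,dt .$$

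Product Gauss rules give these means exactly. A step therefore consists of $n^2+n+1$ quadrature formulas.

We repeatedly use the equivalence of all norms on polynomials of degree at most $q+1$ in one or two variables. Throughout, $g$ is a standard Gaussian vector.

**Lemma 4.** (a) *Let $r$ be a convex polynomial of degree at most $q+1$, with $r(0)=0$ and $\nabla r(0)=0$. For all $h,k\in\mathbb R^n$ and $0\le t\le1$,*

$$r(2h)\le Cr(h),\qquad h^T\nabla^2r(k)h\le C\big(r(h)+r(k)\big),$$

$$r(h+tk)\le r(h)+t\langle\nabla r(h),k\rangle+Ct^2\big(r(h)+r(k)\big).$$

(b) *Let $Q$ be a nonnegative polynomial of degree at most $q+1$. Then*

$$\mathbb EQ(g+h)\le C(1+\|h\|)^{q+1}\,\mathbb EQ(g).$$

**Proof.** (a) On the triangle $s,t\ge0$, $s+t\le1$, convexity gives $0\le r(sh+tk)\le r(h)+r(k)$. So every coefficient of this polynomial in $(s,t)$ has modulus at most $C(r(h)+r(k))$. The three inequalities follow.

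(b) Integrating over the directions orthogonal to $h$ reduces the assertion to one variable. There, $\mathbb EQ(g)=\mathbb E|Q(g)|$ bounds all the coefficients of $Q$ up to a constant. $\square$

Suppose that we know a point $x$ and a number $0<\Delta\le L$ with $f(x)-f(\alpha)\le\Delta$. Put

$$r(h)=f(x+h)-f(x)-\langle F(x),h\rangle,\qquad h_*=\alpha-x .$$

The polynomial $f(x+th_*)-f(\alpha)$ takes values in $[0,\Delta]$ for $0\le t\le1$. This fact and (2) give

$$
r(h_*)\le C\Delta,\qquad\|h_*\|^2\le2\Delta. \tag{11}
$$

For a covariance matrix $\Sigma$, put

$$\Psi(\Sigma)=\mathbb E\,r(\Sigma^{1/2}g),\qquad S(\Sigma)=\mathbb E\,J_F(x+\Sigma^{1/2}g).$$

By Jensen's inequality, $\Psi$ is nondecreasing in the semidefinite order. Gaussian integration by parts gives $\operatorname{tr}(\Sigma S(\Sigma))=\mathbb E\langle\nabla r(\xi),\xi\rangle$, where $\xi=\Sigma^{1/2}g$. By convexity,

$$
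\Psi(\Sigma)\le\operatorname{tr}(\Sigma S(\Sigma))\le\Psi(4\Sigma). \tag{12}
$$

The next lemma chooses the quadrature rule.

**Lemma 5.** *In $C\log(nL)$ steps one can find a positive definite $\Sigma$ such that*

$$\Psi(\Sigma)\le2\Delta,\qquad h_*^T\Sigma^{-1}h_*\le Cn .$$

**Proof.** Restriction to lines through the origin gives $\|J_F(v)\|\le CL(1+\|v\|)^{q-1}$ for all $v$. Also $\|x\|\le1+\sqrt{2L}$. So there is a constant $C_2\geq1$ such that $\Psi(s^2I)\le s^2(nL)^{C_2}$ for $0<s\le1$. We start with $\Sigma=\Delta(nL)^{-C_2}I$. Then $\Psi(\Sigma)\le2\Delta$ and $h_*^T\Sigma^{-1}h_*\le2(nL)^{C_2}$.

Given $\Sigma$, measure $S=S(\Sigma)$ and put $M=(n/\Delta)\Sigma^{1/2}S\Sigma^{1/2}$. Let $\bar M$ be obtained from $M$ by replacing each eigenvalue $\lambda$ by $\min\{\lambda,2\}$. For a small constant $\eta\le1/2$, define

$$\Xi=\Sigma^{1/2}(I-\bar M)\Sigma^{1/2},\qquad\Sigma_+=\Sigma+\eta\Xi .$$

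Since $-\Sigma\preceq\Xi\preceq\Sigma$, the matrix $\Sigma_+$ is positive definite.

The function $t\mapsto\Psi(\Sigma+t\Xi)$ is a polynomial of degree at most $(q+1)/2$, and its derivative at zero is $\frac12\operatorname{tr}(\Xi S)$. On $[0,1]$ it lies between $0$ and $\Psi(2\Sigma)\le C\Psi(\Sigma)$. Hence

$$\Psi(\Sigma_+)\le\Psi(\Sigma)+\frac\eta2\operatorname{tr}(\Xi S)+C\eta^2\Psi(\Sigma).$$

For $\lambda\ge0$ we have $\lambda(1-\min\{\lambda,2\})\le1-\lambda$. With (12), this gives $\operatorname{tr}(\Xi S)\le\Delta-\Psi(\Sigma)$. If $\eta$ is small, then

$$\Psi(\Sigma_+)\le(1-\eta/4)\Psi(\Sigma)+\eta\Delta/2 .$$

Thus the bound $\Psi(\Sigma)\le2\Delta$ is preserved.

For $0\le\lambda\le2$ we also have $(1+\eta(1-\lambda))^{-1}\le1-\eta/2+2\eta\lambda$; by convexity it suffices to check the endpoints. Therefore

$$\Sigma_+^{-1}\preceq(1-\eta/2)\Sigma^{-1}+\frac{2\eta n}\Delta S .$$

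Lemma 4(a) and (11) give $h_*^TSh_*\le C(r(h_*)+\Psi(\Sigma))\le C\Delta$. It follows that

$$h_*^T\Sigma_+^{-1}h_*\le(1-\eta/2)\,h_*^T\Sigma^{-1}h_*+Cn,$$

and $C\log(nL)$ updates suffice. $\square$

With this $\Sigma$ and a small constant $t\le1/2$, put

$$B=t\Sigma^{1/2},\qquad \Phi(u)=\frac{\mathbb Ef(x+B(u+g))-f(\alpha)}\Delta,\qquad u_*=B^{-1}h_* .$$

One step gives the gradient and Hessian of $\Phi$ at a point, and its value up to a fixed additive constant. The function $\Phi$ is convex and nonnegative. By Lemma 4(a), $\Phi(u_*)\le Ct^2$. For a suitable $t$, Lemma 5 therefore gives

$$
\Phi(0)\le3,\qquad\Phi(u_*)\le1/8,\qquad\|u_*\|\le R:=C\sqrt n. \tag{13}
$$

By (12), $\operatorname{tr}\nabla^2\Phi(0)\le2$. Lemma 4(b), applied to the quadratic forms of the Hessian of $f$, gives

$$
\nabla^2\Phi(v)\preceq C(1+\|u-v\|)^{q+1}\nabla^2\Phi(u)\quad\text{for all }u,v. \tag{14}
$$

In particular, $\Phi$ and its first two derivatives are bounded by $n^C$ on a ball of radius $C\sqrt n$ about the origin. Here the bound on $\nabla\Phi(0)$ follows from $\Phi\ge0$, $\Phi(0)\le3$ and the bound on the Hessian.

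**Lemma 6.** *In $Cn^{1/3}\log^2n$ steps one can find $u$ with $\Phi(u)\le1/2$.*

**Proof.** Let $N=\lfloor(12R)^{2/3}\rfloor+1$, $\omega=1/(8N)$ and $u_0=v_0=0$. At iteration $k$, let $E_k$ be the set of points within distance one of the segment $[u_k,v_k]$. We find $u_{k+1}\in E_k$ such that $b_k=\nabla\Phi(u_{k+1})$ satisfies

$$
\langle b_k,z-u_{k+1}\rangle\ge-\omega\quad\text{for all }z\in E_k. \tag{15}
$$

If $b_k=0$, we stop and return $u_{k+1}$. Otherwise we put

$$v_{k+1}=v_k-\frac{b_k}{4\|b_k\|^2}.$$

After $N$ iterations we return the point $u_k$ with the least value of $\Phi$.

Suppose that $\Phi(u_k)>1/2$ for all $k\le N$. Convexity, (13) and (15) give $\langle b_k,v_k-u_*\rangle\ge3/8-\omega\ge1/4$. Hence

$$
\|v_{k+1}-u_*\|^2\le\|v_k-u_*\|^2-\frac1{16\|b_k\|^2}. \tag{16}
$$

Taking $z=u_k-b_k/\|b_k\|$ in (15), we also obtain $\Phi(u_k)-\Phi(u_{k+1})\ge\|b_k\|-\omega$. Summing both inequalities gives

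$$\sum_k\|b_k\|\le3,\qquad\sum_k\|b_k\|^{-2}\le16R^2 .$$

By Hölder's inequality, $N^3\le144R^2$, a contradiction.

It remains to obtain (15) in $C\log^2n$ steps. We allow this fixed budget at every iteration, and need (15) only until a point with $\Phi\le1/2$ has been found. Until then, (16) keeps $E_k$ in the ball of radius $2R+N+1$, where the bounds $n^C$ hold.

Suppose that $u$ minimizes $\Phi$ on $E_k$ up to an error $\varepsilon\le1$. Comparison with $u+\sqrt\varepsilon(z-u)$ gives

$$\langle\nabla\Phi(u),z-u\rangle\ge-n^C\sqrt\varepsilon\quad\text{for }z\in E_k.$$

So an error $\varepsilon=n^{-C'}$, with $C'$ a large constant, is enough.

First consider minimization on a unit ball with center $v$, and let $H=\nabla^2\Phi(v)$. By (14), there is a constant $C_3\ge1$ such that $C_3^{-1}H\preceq\nabla^2\Phi\preceq C_3H$ on this ball. From a point $u$, move to the point $z$ of the ball that minimizes

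$$\langle\nabla\Phi(u),z-u\rangle+\frac{C_3}2(z-u)^TH(z-u).$$

This is a constrained Newton step with a mean Jacobian. Let $u^\circ$ be the minimizer of $\Phi$ on the ball. Comparison with $z=u+C_3^{-2}(u^\circ-u)$ shows that the step multiplies $\Phi(u)-\Phi(u^\circ)$ by at most $1-C_3^{-2}$. Hence $C\log n$ steps give any prescribed accuracy $\varepsilon'=n^{-C''}$.

The minimum over the ball is a convex, $n^C$-Lipschitz function of its center $v\in[u_k,v_k]$. We minimize it by repeated trisection. When values are known with error $\varepsilon'$, convexity shows that discarding the outer third next to the larger computed value raises the minimum by at most $4\varepsilon'$. For large $C''$, therefore, $C\log n$ trisections give error $\varepsilon$. $\square$

**Theorem 3.** *Let $q\ge1$, $n\ge2$, $L\ge2$ and $0<\varepsilon\le1/2$. There is a deterministic method, using one Gaussian mean of $f-f(0)$, $F$ and $J_F$ per step, that finds the zero of every $F\in\mathcal P(n,q,L)$ with error at most $\varepsilon$ in at most*

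$$C\big(n^{1/3}\log^2n+\log L\big)\log(L/\varepsilon)$$

*steps.*

**Proof.** We start with $x=0$ and $\Delta=L$, which is admissible since $f(0)-f(\alpha)\le L/2$. Lemmas 5 and 6 give a point $u$ such that, by Jensen's inequality,

$$f(x+Bu)-f(\alpha)\le\Delta\,\Phi(u)\le\Delta/2 .$$

We replace $(x,\Delta)$ by $(x+Bu,\Delta/2)$ and repeat until $\Delta\le\varepsilon^2/2$. Then (11) gives $\|x-\alpha\|\le\varepsilon$. $\square$

## 4. Comparison of the bounds

Methods that take one quadrature of the function and one of the Jacobian per step have width at most $2n^2$. For them, Theorems 2(a) and 3 give the following result.

**Corollary 1.** (a) *For every odd $q\ge3$ and $n\ge2$,*

$$c\,n^{1/3-1/(q+1)}\le T\big(\mathcal P(n,q,n^{2q}),2n^2\big)\le C\,n^{1/3}\log^3n .$$

(b) *If $L\ge2$ and $n\ge2L^{12/5}$, then $T(\mathcal P(n,3,L),2n^2)\ge cL^{1/5}$.*

In part (a), the limit of the lower exponent is still $1/3$ if the width is any fixed power of $n$.

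The systems in part (b) have $\|F'''\|\le CL$, and all their higher derivatives vanish identically. A method that reads all derivatives up to order three at one point knows such a system after one step. Methods based on Jacobian matrices cannot improve on the exponent $1/5$ of [13], whatever nodes, weights and random choices they use.

Table 1 lists the exponents of the lower bounds. The first two rows coincide with those of the upper bounds in [7,8] and, for $p=1$, with those of the classical first-order methods.

**Table 1.** Exponents in the lower bounds.

| Class | Exponent | Values |
|---|---|---|
| $\mathcal M(n,p,L)$, $p=1,2,3,4$ | of $L$, for large $n$ | $1,\ 2/5,\ 1/4,\ 2/11$ |
| $\mathcal G(n,p,L)$, $p=1,2,3,4$ | of $L$, for large $n$ | $1/2,\ 2/7,\ 1/5,\ 2/13$ |
| $\mathcal P(n,q,n^{2q})$, $q=3,5,11,29$ | of $n$, for $m=2n^2$ | $1/12,\ 1/6,\ 1/4,\ 3/10$ |

Quadrature does reduce the number of steps on the class of Corollary 1(a). Indeed, a deterministic method that receives $F$ and $J_F$ at one point per step needs at least $cn$ steps there. This is the usual adversary argument (see [6]), which we recall.

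Take $f=U+\mu\|x\|^2/2$ with $\psi(s)=s^{q+1}$. If $n\ge3T+2$, orthonormal vectors $a_i$ can be chosen during the run, so that $a_t,a_{t+1},\dots$ are orthogonal to the point used at step $t$, and $a_{T+1},\dots,a_K$ are also orthogonal to $\hat x$. The links with index greater than $t$ then contribute nothing to the answer at step $t$. Lemma 2 gives $\|\hat x-\alpha\|\ge1/50$, and $\nabla f/\mu$ belongs to the class when $T\le cn$.

This comparison concerns steps only. The exact product rules of Section 3 have exponentially many nodes, and we make no claim about their arithmetic cost.

## 5. Conclusions

For smooth strongly monotone systems in sufficiently high dimension, arbitrary linear information does not improve the exponents attained by tensor methods. This covers every quadrature variant of Newton's method, with any number of nodes and with random choices.

For polynomial gradient systems of fixed odd degree $q\ge3$ and condition number at most $n^{2q}$, means of the Jacobian reduce the deterministic number of steps from at least $cn$ to $O(n^{1/3}\log^3n)$. No exponent below $1/3$ is possible for all degrees. For a fixed degree we have not determined the exact exponent, which lies between $1/3-1/(q+1)$ and $1/3$.
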